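# Exactly Which Solution Sets the Analysis of Semi-Cyclic Gradient Descent Can Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of semi-cyclic gradient descent (SCGD) in [Ma, 2020] allows non-convex objectives with many minimizers, and asserts that strong quasi-convexity makes the solution set convex. We show that it does not, and we determine exactly which solution sets can occur. To each closed set $S\subset\mathbb R^d$ we attach a geometric exponent $\Gamma(S)\in[0,2]$. The set is the solution set of a strongly quasi-convex function with Lipschitz gradient if and only if $\Gamma(S)>1$. Every such function has condition number at least $1/(\Gamma(S)-1)$, and planar wedges attain this bound within a factor $3/2$. The per-cycle distance bound for SCGD holds for some problem with solution set $S$ if and only if $\Gamma(S)>0$. For $d\ge2$, the solution set of a strongly quasi-convex function with Lipschitz gradient divides $\mathbb R^d$ into at most $2d-1$ regions, and this number is attained. Finally, we construct two such functions with a common solution set on which SCGD converges linearly, while Federated Averaging with a small learning rate and many local steps has a non-optimal fixed point.

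## 1 Introduction

In semi-cyclic training, a model visits $n$ devices in a fixed order and takes $E$ gradient steps on each ([Eichner et al., 2019]). [Ma, 2020] bounds the number of rounds needed to bring the squared distance to the solution set below $\epsilon$ by $\mathcal O(n/\sqrt\epsilon)$, up to logarithms. Later work gives matching upper and lower bounds for sequential and incremental methods with constant learning rates on strongly convex objectives ([Li and Lyu, 2025], [Kim et al., 2025]).

A distinctive feature of [Ma, 2020] is its scope. The objective only has to satisfy the strong convexity inequality between a point and its nearest minimizer. The report states that the solution set is then convex, and its non-convex example is minimized on a half-line. If the statement were true, the analysis would exclude every curved solution set. This raises the question of how far its guarantees can be extended.

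Earlier work treats neighboring conditions. Every non-empty closed set is the solution set of a possibly non-smooth Polyak–Łojasiewicz (PL) function, namely its squared distance ([Garrigos, 2023]). For $C^2$ functions, the PL condition forces a manifold ([Rebjock and Boumal, 2023]). Quasar-convexity refers to one fixed minimizer and leads to star-shaped sets ([Hinder et al., 2019], [Ahookhosh et al., 2026]).

The closest work concerns *aiming* conditions, which refer to the nearest minimizer. [Liu et al., 2023], [Gupta and Wojtowytsch, 2024] and [Tyurin et al., 2026] use them to prove convergence near curved solution sets. To our knowledge, no characterization was known of the sets for which such a condition can hold on all of $\mathbb R^d$.

We give that characterization for functions with Lipschitz gradient. The functions we construct need not be $C^2$. Our lower bounds concern the condition number and the range of validity of the SCGD guarantee, rather than the round complexity of arbitrary algorithms.

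**Structure of Report** Section 2 introduces the algorithms, the assumptions and the exponent $\Gamma$. Section 3 proves the characterization, finds the limit of the SCGD guarantee, bounds the number of regions, and compares SCGD with Federated Averaging. Section 4 computes examples. The three longer constructions are in the appendices.

## 2 Setup and Related Works

The objective is $F=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, normalized so that $\min F=0$. Its solution set is $S=\arg\min F$. Throughout, $S$ is closed, non-empty and different from $\mathbb R^d$. We write

$$r(x)=\mathrm{dist}(x,S),\qquad D(x)=\tfrac12r(x)^2,\qquad P(x)=\{p\in S:\|x-p\|=r(x)\}.$$

**Federated Averaging (FedAvg)** Every device takes $E$ gradient steps with learning rate $\eta$ from the current model, and the server averages the results ([McMahan et al., 2016]). We consider full participation.

**Semi-Cyclic Gradient Descent (SCGD)** In each round, one device takes $E$ gradient steps with learning rate $\eta$ and passes the model on. We write $\mathcal T_\eta$ for the map given by one cycle of $n$ rounds, and set $h=nE\eta$.

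**The Distance Flow** Define

$$W(x)=x-\mathrm{conv}\,P(x),\qquad \alpha(x)=\min_{w\in W(x)}\frac{\|w\|}{r(x)}\quad(x\notin S),\qquad \alpha_S=\inf_{x\notin S}\alpha(x).$$

The slope $\alpha(x)\in[0,1]$ equals $1$ exactly when the nearest point is unique. The function

$$\phi(x)=\tfrac12\|x\|^2-D(x)=\max_{p\in S}\big(\langle x,p\rangle-\tfrac12\|p\|^2\big)$$

is finite and convex, with $\partial\phi(x)=\mathrm{conv}\,P(x)$. For any finite convex $\phi$, the inclusion $\dot x\in x-\partial\phi(x)$ has a unique locally Lipschitz solution on $[0,\infty)$ from each initial point ([Brezis, 1973], Chapter III). Thus $\dot x\in W(x)$ defines a flow $\Phi_t$, which is steepest ascent of $D$. Up to a change of time, this is the flow of [Lieutier, 2004]. The slope $\alpha$ is studied in [Chazal et al., 2009].

We define the *escape exponent* of $S$ by

$$\Gamma(S)=\sup\Big\{\beta\ge0:\ \exists c>0\ \text{ with }\ D(\Phi_tx)\ge c\,e^{\beta t}D(x)\ \text{ for all }x\notin S,\ t\ge0\Big\}.$$

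It depends only on the set.

### 2.1 Assumptions

**Assumption 2.1** (Aiming with exponent $\gamma\ge0$). *There is $\mu>0$ such that, for all $x$ and all $p\in P(x)$,*

$$\langle\nabla F(x),x-p\rangle\ge\gamma F(x)+\mu D(x).\tag{$A_\gamma$}$$

Condition $(A_1)$ is the *$\mu$-strong quasi-convexity* of [Ma, 2020], introduced for convex functions by [Necoara et al., 2019]. Condition $(A_0)$ is the restricted secant inequality ([Zhang and Yin, 2013]).

For $C^1$ functions, it is enough to require $(A_\gamma)$ at points with a unique nearest minimizer. Indeed, if $p\in P(x)$, then $p$ is the unique nearest minimizer of every point strictly between $p$ and $x$, and continuity does the rest. By linearity, $(A_\gamma)$ also holds with $x-p$ replaced by any $w\in W(x)$.

If one postulates that nearest points are always unique, then $S$ is convex by the Bunt–Motzkin theorem. We will see that $(A_1)$ does not imply this uniqueness.

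**Assumption 2.2** (Lipschitz gradient). *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 2.3** (Finite gradient noise). *The quantity $\sigma^2=\frac1n\sum_i\sup_{p\in S}\|\nabla f_i(p)\|^2$ is finite.*

Call $S$ *$\gamma$-admissible* if it is the solution set of some $F$ that has Lipschitz gradient and satisfies $(A_\gamma)$. Given such an $F$, adding linear functions with sum zero produces components satisfying Assumptions 2.2 and 2.3. Hence the $1$-admissible sets are exactly those allowed by the three assumed inequalities of [Ma, 2020].

## 3 Main Results

### 3.1 Main Lemmas

**Lemma 3.1.** *Along a trajectory $x(t)=\Phi_tx_0$ with $x_0\notin S$, for almost every $t$,*

$$\|\dot x\|=\alpha(x)r(x),\qquad \frac{d}{dt}\log r(x)=\alpha(x)^2.$$

*In particular, $2\alpha_S^2\le\Gamma(S)\le2$.*

*Proof.* Take a time $t$ at which $x$ and $D(x)$ are differentiable and $\dot x\in W(x)$. For $p\in P(x(t))$, the function $\tau\mapsto\frac12\|x(\tau)-p\|^2-D(x(\tau))$ is non-negative and vanishes at $t$. Hence $\frac d{dt}D(x)=\langle w,\dot x\rangle$ for every $w\in W(x)$.

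Taking $w=\dot x$ gives $\frac d{dt}D(x)=\|\dot x\|^2$. The identity $\langle w,\dot x\rangle=\|\dot x\|^2$ then shows that $\dot x$ has least norm in $W(x)$. □

The next lemma turns growth along the flow into a smooth objective. The difficulty is that $W$ is discontinuous, while a single continuous gradient must satisfy $(A_\gamma)$ for all nearest points at once.

**Lemma 3.2.** *Let $\beta_0>\gamma\ge0$ and $c_0>0$. Suppose that $D(\Phi_tx)\ge c_0e^{\beta_0t}D(x)$ for all $x\notin S$ and $t\ge0$. Then $S$ is the solution set of a function with $L$-Lipschitz gradient satisfying $(A_\gamma)$, where $L$ and $\mu$ depend only on $\gamma,\beta_0,c_0$.*

*Proof.* See Appendix A. □

The last lemma is a second-moment relative of the packing bounds of [Rankin, 1955].

**Lemma 3.3.** *Let $d\ge2$ and $m=2d$. If $z_1,\dots,z_m\in\mathbb R^d$ have pairwise distances at least $2$, then $\sum_i\|z_i\|^2\ge2m$.*

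*Proof.* Put $X_{ij}=\|z_i-z_j\|^2-4\ge0$ for $i\ne j$, and $X_{ii}=0$. Choose a $(d-1)$-dimensional subspace of

$$\Big\{y\in\mathbb R^m:\sum_iy_i=0,\ \sum_iy_iz_i=0\Big\},$$

and let $Q$ be its orthogonal projector. On this subspace $\sum_{i,j}y_iy_j\|z_i-z_j\|^2=0$, so $y^\top Xy=4\|y\|^2$. Therefore $\mathrm{tr}(XQ)=4(d-1)$.

The matrix $R=Q+\frac1m\mathbf 1\mathbf 1^\top$ is also an orthogonal projector. Since $2R-I$ is an orthogonal matrix, $R_{ij}\le\frac12$ for $i\neq j$. Thus $Q_{ij}\le\frac{d-1}{2d}$ for $i\ne j$, which gives $\sum_{i,j}X_{ij}\ge8d=4m$. Finally,

$$2m\sum_i\|z_i\|^2\ge\sum_{i,j}\|z_i-z_j\|^2=4m(m-1)+\sum_{i,j}X_{ij}\ge4m^2.\qquad\square$$

### 3.2 Characterization of the Solution Sets

**Theorem 3.4.** *Let $\gamma\ge0$. The set $S$ is $\gamma$-admissible if and only if $\Gamma(S)>\gamma$. If $F$ has solution set $S$, has $L$-Lipschitz gradient and satisfies $(A_\gamma)$, then*

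$$\frac L\mu\ge\frac1{\Gamma(S)-\gamma}\qquad\text{and}\qquad\alpha_S\ge\frac\mu{2L}.\tag{1}$$

*For $\gamma=1$, we also have $\alpha_S\ge\sqrt{\mu/L}$.*

*Proof.* Sufficiency is Lemma 3.2. For necessity, note that $\nabla F=0$ on $S$, so $F\le LD$ and $\|\nabla F\|\le Lr$. For $p\in P(x)$ and $0<t\le1$, condition $(A_\gamma)$ gives $\frac d{dt}F(p+t(x-p))\ge\mu tD(x)$. Integrating yields $F\ge\frac\mu2D$.

Along the distance flow,

$$\frac d{dt}F(x)=\langle\nabla F(x),\dot x\rangle\ge\gamma F(x)+\mu D(x)\ge\Big(\gamma+\frac\mu L\Big)F(x).$$

Consequently $D(\Phi_tx)\ge\frac\mu{2L}e^{(\gamma+\mu/L)t}D(x)$, and so $\Gamma(S)\ge\gamma+\mu/L$.

Applying $(A_\gamma)$ to the shortest vector of $W(x)$ gives

$$\|\nabla F\|\,\alpha r\ge\gamma F+\mu D.$$

With $\|\nabla F\|\le Lr$, this proves the second bound in (1). For $\gamma=1$, use instead $\|\nabla F\|\le\sqrt{2LF}$ and $F+\mu D\ge r\sqrt{2\mu F}$. □

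*Remark.* If $\gamma=1$ and $L=\mu$, then $\alpha_S=1$. Nearest points are then unique, and $S$ is convex. Section 4 gives non-convex solution sets with $L/\mu$ arbitrarily close to $1$. So, for $d\ge2$, the convexity assertion of [Ma, 2020] is valid only at condition number $1$.

### 3.3 The Limit of the SCGD Guarantee

Both convergence theorems of [Ma, 2020] follow from one per-cycle inequality, Lemma 3.1 of that report. Part (a) below is essentially its argument, which needs only $(A_0)$. Parts (b) and (c) show that this is the weakest possible hypothesis and identify the corresponding sets.

**Theorem 3.5.** *Let Assumptions 2.2 and 2.3 hold.*

*(a) If $F$ satisfies $(A_0)$ and $h\le\mu/(15L^2)$, then for every $\theta$,*

$$r(\mathcal T_\eta\theta)^2\le\Big(1-\frac{\mu h}3\Big)r(\theta)^2+\frac{12L^2\sigma^2}{\mu}h^3.$$

*(b) Suppose there is $c>0$ such that, for each $\theta$,*

$$r(\mathcal T_\eta\theta)^2\le(1-ch)\,r(\theta)^2+o(h)\qquad\text{as }\eta\to0.\tag{2}$$

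*Then $F$ satisfies $(A_0)$ with $\mu=c$.*

*(c) A set $S$ is the solution set of some problem satisfying (2) if and only if $\Gamma(S)>0$, or equivalently $\alpha_S>0$. Every such set is contractible.*

*Proof.* (a) Take $p\in P(\theta)$ and write $r=r(\theta)$. By (1), $\mu\le2L$, so $hL\le\frac12$. Let $\Delta$ be the largest displacement from $\theta$ during the cycle. Then $\Delta\le h(\sigma+Lr+L\Delta)$, so $\Delta\le2h(\sigma+Lr)$. It follows that

$$\|\mathcal T_\eta\theta-\theta+h\nabla F(\theta)\|\le hL\Delta\le2Lh^2(\sigma+Lr).\tag{3}$$

By $(A_0)$, $\|\theta-p-h\nabla F(\theta)\|^2\le(1-\mu h+L^2h^2)r^2$. Therefore

$$r(\mathcal T_\eta\theta)\le\Big(1-\frac{\mu h}2+\frac52L^2h^2\Big)r+2L\sigma h^2\le\Big(1-\frac{\mu h}3\Big)r+2L\sigma h^2.$$

Now apply $((1-a)r+b)^2\le(1-a)r^2+b^2/a$ with $a=\mu h/3$.

(b) If $P(\theta)=\{p\}$, then $D$ is differentiable at $\theta$ with gradient $\theta-p$. Estimate (3) needs only $hL\le\frac12$, and gives

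$$r(\mathcal T_\eta\theta)^2=r^2-2h\langle\nabla F(\theta),\theta-p\rangle+o(h).$$

Comparison with (2) proves $(A_0)$ at these points, and hence everywhere.

(c) The first equivalence follows from (a), (b) and Theorem 3.4. The second follows from (1) and Lemma 3.1.

Along the gradient flow $\dot x=-\nabla F(x)$, condition $(A_0)$ gives $\frac d{dt}D\le-\mu D$. Since $\|\nabla F\|\le Lr$, trajectories converge to points of $S$, locally uniformly in the initial point. This is a deformation retraction of $\mathbb R^d$ onto $S$. □

*Remark.* Unrolling (a) bounds the squared distance after $K$ cycles by

$$(1-\mu h/3)^Kr(\theta_0)^2+36L^2\sigma^2h^2/\mu^2.$$

This is the rate of [Ma, 2020], without convexity of $S$. By (c), no change of assumptions on the smooth objective can give (2) globally when $S$ is, for example, a circle or a pair of points.

### 3.4 The Number of Regions

The complement of a convex set has at most two connected components. Under $(A_0)$ there is no bound: $k\ge2$ equally spaced rays in the plane have $\alpha_S=\sin(\pi/k)>0$. Strong quasi-convexity lies in between.

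**Theorem 3.6.** *Let $d\ge2$. If $S\subset\mathbb R^d$ is $1$-admissible, then $\mathbb R^d\setminus S$ has at most $2d-1$ connected components. For every $d\ge2$, some $1$-admissible set attains this number.*

*Proof.* By Theorem 3.4, the growth inequality defining $\Gamma(S)$ holds with some $\beta>1$, and $\alpha_S>0$. Suppose there are $m=2d$ distinct components, and start one trajectory of the distance flow in each. Along each trajectory, $r$ increases strictly to infinity. In particular, the trajectory stays in its component.

Parametrize the trajectories by $u=\log r$, for $u$ at least a common value $u_0$. By Lemma 3.1, this change of time is bi-Lipschitz. Write $x_i(u)$ for the position, $t_i(u)$ for the time elapsed since $u_0$, and $z_i(u)=e^{-u}x_i(u)$. Lemma 3.1 gives

$$\|z_i'+z_i\|^2=e^{-2u}\|x_i'\|^2=\alpha(x_i)^{-2}=t_i'.$$

We have $\|z_i'+z_i\|^2\ge\|z_i\|^2+(\|z_i\|^2)'$. Integrating and using the growth inequality yields

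$$\int_{u_0}^u\|z_i\|^2\le t_i(u)+\|z_i(u_0)\|^2\le\frac2\beta(u-u_0)+C,\tag{4}$$

with $C$ independent of $u$.

The open balls with centers $x_i(u)$ and radius $e^u$ lie in different components, so they are disjoint. Hence $\|z_i-z_j\|\ge2$ for $i\ne j$, and Lemma 3.3 gives $\sum_i\|z_i\|^2\ge2m$ at every $u$. Summing (4) and letting $u\to\infty$ gives $\beta\le1$, a contradiction.

Appendix B constructs a set with $2d-1$ components. □

### 3.5 Comparison with Federated Averaging

The example in [Ma, 2020] on which FedAvg fails uses concave components. A non-convex solution set can cause a failure even when all devices have strongly quasi-convex losses with the same minimizers.

**Theorem 3.7.** *Suppose that every $f_i$ has minimum $0$ and the same solution set $S$, has $L$-Lipschitz gradient, and satisfies $(A_1)$. Let $\eta\le1/L$.*

*(a) For every $E$, each round of SCGD multiplies $r^2$ by at most $(1-\eta\mu)^E$. If $S$ is convex, so does each round of FedAvg.*

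*(b) There is such a problem with $n=d=2$, and there are $\eta_0,T_0>0$, for which FedAvg has a fixed point outside $S$ whenever $\eta\le\eta_0$ and $\eta E\ge T_0$.*

*Proof.* For $p\in P(\theta)$, condition $(A_1)$ and $\|\nabla f_i\|^2\le2Lf_i$ give

$$\|\theta-\eta\nabla f_i(\theta)-p\|^2\le(1-\eta\mu)r(\theta)^2-2\eta(1-\eta L)f_i(\theta).$$

This proves the claim for SCGD. If $S$ is convex, then $r$ is convex, so averaging preserves the bound. Part (b) is proved in Appendix C. □

## 4 Examples

**Wedges and the Right-Angle Threshold** For $\ell>0$, let

$$S_\ell=\{x\in\mathbb R^2:x_2\le\ell|x_1|\}.$$

The unit normals pointing into the complement are $(\pm\ell,1)/\sqrt{1+\ell^2}$. Hence $\alpha^2\ge1/(1+\ell^2)$. Equality holds on the positive $x_2$-axis, which is a trajectory of the distance flow. Thus

$$\Gamma(S_\ell)=\frac2{1+\ell^2}.$$

The set is $1$-admissible exactly when the missing wedge is wider than a right angle.

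For $\ell<1$, put $m=1+2\ell^2$ and $A=1-\ell^2/m\in(\frac23,1)$, and define

$$F_\ell(x)=(x_2-\ell|x_1|)_+^2-\frac1m(\ell x_2-m|x_1|)_+^2.\tag{5}$$

In the central sector $m|x_1|\le\ell x_2$, this equals $A(x_2^2-mx_1^2)$. So $F_\ell$ is $C^1$ and piecewise quadratic. Since $mA=1+\ell^2$, its gradient is Lipschitz with constant $L=2(1+\ell^2)$.

The first term of (5) equals $LD$, and the subtracted term is at most $(\ell^2/m)LD$. Thus $F_\ell\ge ALD$, and the solution set is $S_\ell$.

Outside the central sector, $\langle\nabla F_\ell,x-p\rangle=2F_\ell$. Inside it, take $x_1\ge0$ and $p$ on the right boundary ray, by symmetry. Then

$$\langle\nabla F_\ell,x-p\rangle=\frac{2A}{1+\ell^2}(x_2+m\ell x_1)(x_2-\ell x_1)\ge\Gamma(S_\ell)F_\ell.$$

Therefore $(A_1)$ holds with $\mu=(\Gamma(S_\ell)-1)AL$, and

$$\frac L\mu=\frac1{A(\Gamma(S_\ell)-1)}\le\frac{3/2}{\Gamma(S_\ell)-1}.$$

So the first bound in (1) is attained within a factor $3/2$ for every value of $\Gamma$ in $(1,2)$. Moreover $L/\mu\to1$ as $\ell\to0$, although no $S_\ell$ is convex.

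**Lipschitz Graphs** Let $S$ be the graph of an $\ell$-Lipschitz function $\mathbb R^{d-1}\to\mathbb R$. Take $x$ above the graph and $p\in P(x)$. The open ball of radius $r(x)$ about $x$ lies above the graph, so it misses the cone $p+\{(v,s):s\le-\ell\|v\|\}$. Hence the last coordinate of $x-p$ is at least $r(x)/\sqrt{1+\ell^2}$.

Points below the graph are treated symmetrically, so $\Gamma(S)\ge2/(1+\ell^2)$. Every graph with $\ell<1$ is therefore $1$-admissible, even if its corners are dense. The planar graph of $|x_1|$ shows that this fails at $\ell=1$.

**Sparse Vectors and Low-Rank Matrices** Let $S$ be the set of vectors with at most $k$ non-zero entries, where $1\le k<d$. We claim that

$$\Gamma(S)=\frac2{k+1}.$$

For $x\notin S$, let $\tau>0$ be the $(k+1)$-st largest magnitude of an entry. Let $g$ keep the entries of $x$ of magnitude at most $\tau$ and set the others to zero. Then $\langle g,x-p\rangle=r^2$ for all $p\in P(x)$, and $\|g\|^2\le r^2+k\tau^2\le(k+1)r^2$. Thus $\alpha^2\ge1/(k+1)$.

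If $x$ has exactly $k+1$ non-zero entries, all equal, then $x/(k+1)\in W(x)$. So $e^{t/(k+1)}x$ is a trajectory, which proves the claim. The same argument with singular values applies to matrices of rank at most $k$ in the Frobenius norm, when $k$ is less than both dimensions.

None of these sets is $1$-admissible, but all are $0$-admissible. Theorem 3.5 therefore covers strictly more solution sets than strong quasi-convexity does.

**The Parabola** Let $S=\{x_2=x_1^2\}$. For $s>\frac12$, the nearest points to $(0,s)$ are $(\pm\sqrt{s-1/2},\,s-1/2)$, so $\alpha(0,s)=1/\sqrt{4s-1}$. Hence $\alpha_S=0$. Although $S$ is smooth and contractible, no problem with this solution set satisfies Assumptions 2.2 and 2.3 together with (2).

## 5 Conclusion

For objectives with Lipschitz gradient, we have shown the following.

- The solution sets allowed by strong quasi-convexity are exactly those with $\Gamma(S)>1$. The condition number is at least $1/(\Gamma(S)-1)$, and wedges attain this within a factor $3/2$.
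- The per-cycle guarantee for SCGD can hold exactly on the sets with $\Gamma(S)>0$.
- For $d\ge2$, the solution set of a strongly quasi-convex function divides $\mathbb R^d$ into at most $2d-1$ regions, and this is sharp.
- A non-convex solution set can give FedAvg a non-optimal fixed point on a problem where all devices share their minimizers and SCGD converges linearly.

## A Proof of Lemma 3.2

We first enlarge the family of trajectories, as in converse Lyapunov theory ([Clarke et al., 1998]). We then define a non-smooth function that grows along all of them. Finally, we show that the regularization of [Lasry and Lions, 1986] preserves its growth exponent.

Set $\beta=(\gamma+\beta_0)/2$, so that $\gamma<\beta<\beta_0\le2$. Choose $T>0$ with $c_0e^{\beta_0T}\ge4e^{\beta T}$, and put

$$\delta=\tfrac12e^{-4T},\qquad c=\tfrac14e^{-\beta T},\qquad\lambda=(\delta/50)^2.$$

**Step 1: Approximate trajectories.** A *$\delta$-path* is a continuous curve $y(t)$ outside $S$ made of finitely many pieces. On each piece, for some fixed $p\in S$,

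$$\dot y=y-p,\qquad\|y-p\|^2\le(1+\delta)r(y)^2.$$

We claim that every $\delta$-path satisfies

$$D(y(t))\ge c\,e^{\beta t}D(y(0)).\tag{6}$$

Let $r_0=r(y(0))$ and $x(t)=\Phi_ty(0)$. Since $\|\dot y\|\le2r(y)$, we have $r(y(t))\le e^{2t}r_0$. For $q\in P(x)$, add the inequalities

$$\|x-q\|^2\le\|x-p\|^2,\qquad\|y-p\|^2\le\|y-q\|^2+\delta r(y)^2.$$

The result is $\langle x-y,q-p\rangle\ge-\frac\delta2r(y)^2$, which extends to $q\in\mathrm{conv}\,P(x)$. Hence, almost everywhere,

$$\frac d{dt}\|x-y\|^2\le2\|x-y\|^2+\delta e^{4t}r_0^2.$$

By Grönwall's inequality, $\|x-y\|^2\le\frac\delta2e^{4t}r_0^2\le r_0^2/4$ for $t\le T$. Since $r(x(t))\ge r_0$, it follows that $r(y(t))\ge r(x(t))/2$ for $t\le T$.

Thus $D(y(t))\ge D(y(0))/4$ on $[0,T]$, and $D(y(T))\ge e^{\beta T}D(y(0))$. Iterating over intervals of length $T$ proves (6).

**Step 2: A non-smooth objective.** For $z\notin S$, let $G_0(z)$ be the infimum of $e^{-\beta t}D(y(t))$ over all $t\ge0$ and all $\delta$-paths of duration $t$ starting at $z$. Put $G_0=0$ on $S$. Let $G$ be the lower semicontinuous envelope of $G_0$. By (6) and the path of duration zero,

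$$cD\le G\le D.$$

Suppose that $p\in S$ and $\|z-p\|^2<(1+\delta)r(z)^2$. Then, for all small $\tau>0$,

$$G\big(p+e^{-\tau}(z-p)\big)\le e^{-\beta\tau}G(z).\tag{7}$$

Indeed, for all $z'$ near $z$, the segment from $p+e^{-\tau}(z'-p)$ to $z'$ is a $\delta$-path of duration $\tau$. Prepending it to paths from $z'$ proves (7) for $G_0$ at $z'$. Now let $z'\to z$ along a sequence with $G_0(z')\to G(z)$.

**Step 3: Smoothing.** Define

$$H(y)=\min_z\Big\{G(z)+\frac{\|y-z\|^2}{4\lambda}\Big\},\qquad F(x)=\max_y\Big\{H(y)-\frac{\|x-y\|^2}{2\lambda}\Big\}.$$

The function $k(y)=\|y\|^2/(4\lambda)-H(y)$ is a finite-valued maximum of affine functions. Its subdifferential is the convex hull of the points $z/(2\lambda)$, where $z$ attains the minimum defining $H(y)$.

The function $F(x)+\|x\|^2/(2\lambda)$ is the convex conjugate of $\|y\|^2/(4\lambda)+k(y)$, evaluated at $x/\lambda$. The latter function is $\frac1{2\lambda}$-strongly convex. So the former is convex with $\frac2\lambda$-Lipschitz gradient, and $\nabla F$ is $\frac1\lambda$-Lipschitz.

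Fix $x$, and let $y$ be the maximizer defining $F(x)$. Then $g:=\nabla F(x)=(y-x)/\lambda$. The optimality condition reads $2x-y=\sum_j\pi_jz_j$, a finite convex combination of minimizers $z_j$ for $H(y)$. With $g_j=(y-z_j)/(2\lambda)$, we obtain

$$g=\sum_j\pi_jg_j,\qquad H(y)=G(z_j)+\lambda\|g_j\|^2,\qquad F(x)=H(y)-\frac\lambda2\|g\|^2.\tag{8}$$

Since $0\le G$ and $H\le D$, both $\lambda\|g_j\|$ and $\lambda\|g\|$ are at most $\sqrt{\lambda/2}\,r(y)$. Hence $r(y)\le2r(x)$, and

$$\|z_j-x\|\le3\sqrt{\lambda/2}\,r(y)\le5\sqrt\lambda\,r(x)=\frac\delta{10}r(x).\tag{9}$$

If $x\in S$, these bounds give $y=x$ and $F(x)=0$. In general, (8), (9) and Jensen's inequality give

$$F(x)\ge\sum_j\pi_jG(z_j)\ge\frac c2D(x).\tag{10}$$

So the solution set of $F$ is $S$.

**Step 4: The aiming inequality.** Let $x\notin S$ and $p\in P(x)$. By (9),

$$\frac{\|z_j-p\|^2}{r(z_j)^2}\le\Big(\frac{1+\delta/10}{1-\delta/10}\Big)^2<1+\delta.$$

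Thus (7) applies to $z_j$ and $p$. Put $z_j^\tau=p+e^{-\tau}(z_j-p)$. Minimality of $z_j$ gives

$$G(z_j)+\frac{\|y-z_j\|^2}{4\lambda}\le e^{-\beta\tau}G(z_j)+\frac{\|y-z_j^\tau\|^2}{4\lambda}.$$

Taking the right derivative at $\tau=0$ yields $\langle g_j,z_j-p\rangle\ge\beta G(z_j)$. By (8),

$$\langle g_j,y-p\rangle\ge\beta H(y)+(2-\beta)\lambda\|g_j\|^2.$$

Average over $j$, using $\beta<2$, and substitute $y=x+\lambda g$:

$$\langle g,x-p\rangle\ge\beta H(y)+(1-\beta)\lambda\|g\|^2=\beta F(x)+\Big(1-\frac\beta2\Big)\lambda\|g\|^2\ge\beta F(x).$$

With (10), this proves $(A_\gamma)$ with $\mu=(\beta-\gamma)c/2$ and $L=1/\lambda$. □

## B Example: A Solution Set with $2d-1$ Regions

For $d=2$, take three rays from the origin at angles of $120^\circ$. Each region is a wedge with $\ell=1/\sqrt3$, so $\Gamma=3/2$.

Now let $d\ge3$ and $m=2d-1$. We use $m$ nearly conical regions. Most are slightly too narrow at any given scale, and they take turns occupying one wider position.

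**The caps.** For small $s>0$, consider the following caps on the unit sphere:

- one cap with center $e_d$ and angular radius $\pi/4+s$;
- $2d-2$ caps with centers $\pm\cos s\,e_j-\sin s\,e_d$, for $j<d$, and angular radius $\pi/4-s^2$.

The first center is at angle $\pi/2+s$ from the others. Two of the others are at angle $\pi-2s$ or $\pi/2-\arcsin(\sin^2s)$, and both exceed $\pi/2-2s^2$. So the closed caps are disjoint. For small $s$, their radii $\varphi_i$ satisfy

$$\sum_i\frac1{\sin^2\varphi_i}=2m-4s+\mathcal O(ds^2)<2m.$$

We can permute the caps cyclically while keeping them disjoint. To do so, shrink them, move their centers along non-colliding paths, and enlarge them again. Such paths exist because the sphere has dimension at least two.

Rest for equal times in each of the $m$ arrangements, and let the transitions take a sufficiently small fraction of the time. This gives smooth $1$-periodic centers $v_i(u)$ and radii $\varphi_i(u)\in(0,\pi/3)$. The closed caps are disjoint for every $u$, and

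$$\int_0^1\frac{du}{\sin^2\varphi_i(u)}<2\qquad\text{for every }i.\tag{11}$$

**The set.** For small $\varepsilon>0$, define

$$\psi_i(x)=\langle x,v_i(\varepsilon\log\|x\|)\rangle-\|x\|\cos\varphi_i(\varepsilon\log\|x\|),\qquad U_i=\{x\ne0:\psi_i(x)>0\}.$$

The sets $U_i$ are open, connected and disjoint. Let $S$ be the complement of their union. By Theorem 3.4, it remains to show that $\Gamma(S)>1$. Implied constants below depend only on the periodic family of caps.

At a non-zero point $p\in\partial U_i$, with $v_i$ and $\varphi_i$ evaluated at $\varepsilon\log\|p\|$,

$$\nabla\psi_i(p)=v_i-\cos\varphi_i\,\frac p{\|p\|}+\mathcal O(\varepsilon).\tag{12}$$

The main term has norm $\sin\varphi_i$, and its inner product with $v_i$ is $\sin^2\varphi_i$. So the inward unit normal $\nu(p)$ satisfies $\langle\nu(p),v_i\rangle=\sin\varphi_i+\mathcal O(\varepsilon)$.

Let $x\in U_i$. Moving along the sphere of radius $\|x\|$ to the edge of the cap shows that $r(x)\le\rho\|x\|$, where $\rho=2\sin(\frac12\max\varphi_i)<1$. Each $p\in P(x)$ therefore lies on $\partial U_i$ and satisfies

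$$(1-\rho)\|x\|\le\|p\|\le2\|x\|,\qquad x-p=r(x)\nu(p).$$

Taking inner products with the single vector $v_i(\varepsilon\log\|x\|)$ gives

$$\alpha(x)\ge\sin\varphi_i(\varepsilon\log\|x\|)-\mathcal O(\varepsilon).$$

If $r(x)\ge\varepsilon\|x\|$, replacing $\|x\|$ by $r(x)$ changes the argument of $\varphi_i$ by at most $\varepsilon\log(1/\varepsilon)$. If $r(x)<\varepsilon\|x\|$, then by (12) the normals at all nearest points differ by $\mathcal O(\varepsilon)$, so $\alpha(x)\ge1-\mathcal O(\varepsilon)$. In both cases,

$$\frac1{\alpha(x)^2}\le\frac1{\sin^2\varphi_i(\varepsilon\log r(x))}+\mathcal O\big(\varepsilon\log(1/\varepsilon)\big).$$

By Lemma 3.1, $dt=\alpha^{-2}\,d\log r$ along the distance flow. Fix $\varepsilon$ small, integrate, and use (11) on each complete period. We obtain $B<2$ and $C$ such that

$$t\le B\log\frac{r(\Phi_tx)}{r(x)}+C\qquad\text{for all }x\notin S,\ t\ge0.$$

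Hence $\Gamma(S)\ge2/B>1$. □

## C Example: A Non-Optimal Fixed Point of FedAvg

Fix $\ell\in(0,1)$, and take $S_\ell$, $F_\ell$, $m$ and $A$ from Section 4. We modify $F_\ell$ so that one device slides far out along the right boundary ray. The other device will be its mirror image.

Use the rotated coordinates

$$a=\frac{x_1+\ell x_2}{\sqrt{1+\ell^2}},\qquad b=\frac{x_2-\ell x_1}{\sqrt{1+\ell^2}}.$$

In the open right sector $R=\{\ell x_2/m<x_1<x_2/\ell\}$, we have $r=b$ and $F_\ell=(1+\ell^2)b^2$.

**Leaving the axis.** Let $\psi$ be smooth and non-decreasing, zero on $(-\infty,\frac12]$, constant on $[2,\infty)$, and with $\psi'>0$ in between. Consider the gradient flow of $F_\ell e^{\psi(b)}$ from $(0,1)$.

The vector $\nabla b$ has positive inner product with both boundary normals, because $\ell<1$. So this function satisfies $(A_1)$, and its flow converges to a boundary point of $S_\ell$.

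For $x_1\ge0$ we have $\partial_{x_1}F_\ell\le0$ and $\partial_{x_1}b<0$. Thus $x_1$ is non-decreasing along the flow, and it increases strictly at the start. The limit therefore lies on the right ray, at some $a=a_*>0$. The trajectory eventually stays in $R$, where $a=a_*$ and $b$ decreases to zero.

**Sliding outward.** Choose $b_1<\frac12$ so small that the strip $\{a\ge a_*/2,\ 0<b\le b_1\}$ lies in $R$ and the trajectory first meets it at $(a,b)=(a_*,b_1)$. Choose $a^*>a_*$ with $\ell a^*>\sqrt{1+\ell^2}$. Take smooth functions $\omega$ and $\chi$ as follows:

- $\omega$ is non-decreasing, vanishes for $a\le a_*/2$, has derivative $1$ on $[a_*,a^*]$, and is constant for large $a$;
- $\chi$ is non-increasing, equals $1$ for $b\le b_1/2$, and vanishes for $b\ge b_1$.

For a constant $M>16(a^*-a_*)/b_1^2$, set

$$f_1=F_\ell\exp\big(\psi(b)-M\omega(a)\chi(b)\big),\qquad f_2(x_1,x_2)=f_1(-x_1,x_2).$$

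The exponent and its first two derivatives are bounded. Those derivatives vanish unless $b\le2$, where $F_\ell$ and $\nabla F_\ell$ are bounded. So $\nabla f_1$ is Lipschitz, with some constant $L$.

Outside $S_\ell$, the gradient of the exponent has non-negative inner product with every $x-p$, $p\in P(x)$. We checked this above for $\psi(b)$. The second term acts only in $R$, where $x-p=b\nabla b$ and $-M\omega\chi'\ge0$. Hence $f_1$ and $f_2$ satisfy $(A_1)$ and have solution set $S_\ell$.

The gradient flow of $f_1$ from $(0,1)$ enters the strip at $(a_*,b_1)$. From then on, $a$ is non-decreasing and $b$ decreases to zero. While $b\le b_1/2$ and $a\le a^*$, it satisfies $da/db=-Mb/2$. By the choice of $M$, at some finite time $T_0$ it lies in the interior of

$$\Omega=\{a>a^*,\ 0\le b<b_1/2\}.$$

By convergence of Euler's method, for all sufficiently small $\eta$, gradient descent from $(0,1)$ lies in $\Omega$ after $\lceil T_0/\eta\rceil$ steps. On $\Omega$ we have $\partial_af_1\le0$ and $0\le\partial_bf_1\le Lb$, so further steps with $\eta\le1/L$ stay there. Every point of $\Omega$ has $x_2=(\ell a+b)/\sqrt{1+\ell^2}>1$.

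**The fixed point.** By symmetry, one round of FedAvg maps $(0,s)$ to $(0,g(s))$ for a continuous function $g$. We have just shown that $g(1)>1$ when $\eta$ is small and $\eta E\ge T_0$.

Near the origin, $f_1=f_2=F_\ell$. Hence $g(s)=(1-2A\eta)^Es<s$ for small $s>0$. By the intermediate value theorem, $g(s_*)=s_*$ for some $s_*\in(0,1)$. The point $(0,s_*)$ is a fixed point of FedAvg outside $S_\ell$. □
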